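# Truthful Submodular Maximization: A Dichotomy for Deep Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of a sum of deep submodular functions (DSFs) that self-interested agents report as explicit networks. DSFs have a concave extension that can be nearly exact, and concavity is the source of the known truthful mechanisms for coverage functions. We show that a nearly exact concave extension is not enough for truthfulness.

Fix an integer $B\ge2$ and consider sums of budget-additive functions with budget $B$ and weights in $\{0,1,2\}$. Welfare can be approximated within $1-B^{-1/2}$. Yet unless NP = RP, no polynomial-time truthful-in-expectation mechanism on $n$ items has ratio $n^{-\gamma}$, for some $\gamma=\gamma(B)>0$. With weights in $\{0,1\}$, a truthful ratio of $1-1/e$ is known. Earlier bounds of this kind needed a value oracle, or valuations that encode SAT formulas.

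More generally, we classify every activation whose growth exponent is below one. Bernstein activations, such as $\sqrt t$ and $\log(1+t)$, are easy at every depth. All others, such as $\min(t,1)$, $\tanh$ and $\arctan$, are polynomially hard with a single layer. We also prove unconditionally that budget-additive valuations have no constant-factor convex rounding scheme.

## 1 Introduction

A set function $f:2^V\to\mathbb R_+$ on $n=|V|$ items is submodular if the gain $f(S\cup\{e\})-f(S)$ of an item $e\notin S$ can only fall as $S$ grows. Monotone submodular functions describe the value of a summary, a training set or a bundle of goods. They can be maximized under a matroid constraint within a factor $1-1/e$ [7].

More is possible when the form of the function is known. A deep submodular function [4, 11] is a network with non-negative weights and concave activations, and evaluating it at fractional inputs gives a concave extension. Bai, Noble and Bilmes [1] showed that this extension is close to the multilinear extension when each weight is small compared with the total input of its unit. Gradient ascent followed by rounding is then nearly optimal.

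Often the objective is a sum of functions owned by different agents, who may misreport them. The standard remedy is to maximize *exactly* over a fixed family of lotteries and charge Vickrey–Clarke–Groves (VCG) payments. Concavity can make this tractable. Dughmi, Roughgarden and Yan [14] found a rounding whose expected value is concave for coverage functions and sums of matroid rank functions, and obtained a truthful-in-expectation auction with ratio $1-1/e$. DSFs, which come with their own concave extension, are the natural next candidates.

We determine when this is possible. Our results are the following.

1. **Hardness for a standard explicit class.** For sums of functions $\min(B,m(S))$, where $m$ is modular with weights in $\{0,1,2\}$, every polynomial-time truthful-in-expectation mechanism loses a polynomial factor unless NP = RP. This holds for auctions and for cardinality-constrained selection (Theorem 2).
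2. **Near-optimal algorithms do not help.** On the same class, the concave extension gives ratio $1-B^{-1/2}$. Truthfulness can therefore reduce the achievable ratio from $0.99$ to $n^{-\gamma}$ (Corollary 1).
3. **A dichotomy.** The dividing line between easy and hard activations is whether the activation is a Bernstein function (Corollary 2). The easy side follows from known results. The hard side is new.
4. **No convex rounding.** With $N$ budget-additive bidders, every rounding scheme with concave expected value loses a factor $N^{\Omega(1)}$, whatever its running time (Theorem 1).

### 1.1 Background and Related work

One-layer DSFs are also called feature-based functions, and they include weighted coverage functions [4]. Without incentives, relax-and-round algorithms for such objectives are studied in [1, 2, 16].

On the truthful side, the mechanism of [14] was adapted to public projects in [12] and implemented with value queries in [13]. The authors of [14] observed that their particular rounding is not concave for a budget-additive function with weights $1,1,1,2$ and budget $2$. That observation leaves other roundings and other mechanisms open. When each bidder has a *single* budget-additive function, there is a polynomial-time truthful mechanism with ratio $\Omega(1/\sqrt{\log n})$ [9], so sums are necessary for our hardness result.

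Hardness for explicit valuations is known for deterministic or maximal-in-range mechanisms [5, 6, 18]. These results do not cover general truthful-in-expectation mechanisms, for which the closest results are the following.

1. Dughmi and Vondrák [15] proved a polynomial lower bound for general submodular valuations in the value oracle model.
2. Dobzinski and Vondrák [10] proved a computational version, assuming NP $\not\subseteq$ P/poly. Their valuations are designed for the reduction: each contains a SAT formula and is evaluated by list-decoding an error-correcting code.

To our knowledge, no such bound was known for a standard explicit class of submodular valuations.

We borrow three ideas. The study of a single agent's menu comes from Dobzinski [8]. The sequence of random bisections, and the additive valuations used to bound prices, come from [15].

The proofs in [10, 15] need a valuation that hides its bisection from the mechanism, whereas a network displays all of its weights. Ordinary inapproximability cannot replace this hiding, since coverage functions are hard to approximate and still have good truthful mechanisms. Our new step is to average a unit over all scales. This makes every coverage function concave, but we show that each non-Bernstein activation retains a convex direction. One such direction gives a gap problem that is hard at all set sizes simultaneously, and this gap can be amplified.

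## 2 Background and Problem Setup

### 2.1 Deep submodular functions

An *activation* is a continuous, non-decreasing, concave function $\phi:\mathbb R_+\to\mathbb R_+$ with $\phi(0)=0$ that is not identically zero. It is *sublinear* if $\phi(t)=O(t^{p_0})$ as $t\to\infty$, for some $0\le p_0<1$.

A DSF is built from non-negative modular functions by repeatedly taking non-negative linear combinations and applying activations. For a finite set $W=\{w_1,\dots,w_d\}$ of positive rationals, let $\mathcal F(\phi,W)$ be the class of one-layer DSFs

$$f(S)=\sum_\ell c_\ell\,\phi(m_\ell(S)),\qquad m_\ell(S)=\sum_{e\in S}m_\ell(e),$$

with rational $c_\ell\ge0$ and $m_\ell(e)\in W\cup\{0\}$. Each $\phi(m_\ell(\cdot))$ is a *unit*. A network is given by listing its coefficients and weights. We write $\mathcal B_B=\mathcal F(\min(\cdot,B),\{1,2\})$.

Throughout, $\|\cdot\|$ is the $\ell_1$ norm. Constants may depend on $\phi$ and $W$.

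### 2.2 Bernstein activations

An activation is a *Bernstein function* if

$$\phi(t)=ct+\int_0^\infty(1-e^{-\tau t})\,d\nu(\tau)$$

for some $c\ge0$ and some non-negative measure $\nu$. Examples are $\sqrt t$, $\log(1+t)$ and $1-e^{-t}$. A nonlinear Bernstein function has $\phi''(0+)<0$, so $\min(t,1)$, $\tanh t$ and $\arctan t$ are not Bernstein.

**Fact 1** ([3, Ch. 4], [19, Ch. 4]). *An activation is Bernstein if and only if the kernel $\phi(s)+\phi(t)-\phi(s+t)$ is positive semidefinite on $\mathbb R_+$.*

The next lemma is also classical [3].

**Lemma 1.** *A DSF whose activations are all Bernstein is a weighted coverage function.*

*Proof.* The coverage functions $f(S)=\sum_Tc_T\mathbf 1[S\cap T\ne\emptyset]$, with $c_T\ge0$, form a closed convex cone that contains the non-negative modular functions. Select each $T$ independently with probability $1-e^{-\tau c_T}$. Then $1-e^{-\tau f(S)}$ is the probability that $S$ meets the union of the selected sets, so it is a coverage function. Hence so is $\phi\circ f$. Induction on the depth finishes the proof. ∎

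### 2.3 Truthful DSF maximization

Agent $i$ has a valuation $f_i$. We consider two problems, which are DSF maximization under a partition matroid and under a uniform matroid, respectively.

$$\text{Problem 1 (auction):}\quad \max\Big\{\sum_{i=1}^N f_i(S_i): S_1,\dots,S_N\subseteq V\text{ disjoint}\Big\}$$

$$\text{Problem 2 (public project):}\quad \max\Big\{\sum_i f_i(S): S\subseteq V,\ |S|\le k\Big\}$$

A mechanism reads the reported networks and returns a random feasible solution together with payments. It has *ratio* $\rho$ if its expected welfare is always at least $\rho$ times the optimum.

Fix an agent and the reports of the others. When the agent reports $f$, let $S(f)$ be the random set it receives and $P(f)$ its expected payment. Put $\mathrm{ut}(f)=\mathbb E f(S(f))-P(f)$.

**Definition 1.** *A mechanism is $\epsilon$-truthful if, for every agent, all reports of the others, and all $f,f'$,*

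$$P(f)\ge0,\qquad \mathrm{ut}(f)\ge0,\qquad \mathrm{ut}(f)\ge(1-\epsilon)\,\mathbb E f(S(f'))-P(f').\tag{1}$$

This is the weaker of the two notions of approximate truthfulness in [15]. The case $\epsilon=0$ is truthfulness in expectation. In that case the first two conditions cost nothing, because they hold once $P(0)$ is subtracted from every payment and our reduction never reads the payments.

## 3 Continuous extensions of DSFs

### 3.1 The concave and multilinear extensions

The concave extension of a one-layer DSF is $F(x)=\sum_\ell c_\ell\phi(m_\ell\cdot x)$. The multilinear extension $\mathcal L_f(x)$ is the expected value of $f$ on a set that contains each $e$ independently with probability $x_e$. The following is a simple variant of the comparison in [1].

**Proposition 1.** *For $f\in\mathcal B_B$ we have $(1-B^{-1/2})F\le\mathcal L_f\le F$. On $\mathcal B_B$, Problems 1 and 2 have polynomial-time $B^{-1/2}$-truthful mechanisms with ratio $1-B^{-1/2}$.*

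*Proof.* See Appendix A. ∎

We will see that the error in truthfulness cannot be reduced below a positive constant depending on $B$ without a polynomial loss in welfare.

### 3.2 The scale-averaged extension

Let $\phi$ be sublinear and fix a rational $p\in(p_0,1)$. For $y\in\mathbb R_+^d$ let $Z(y)=\sum_rw_rN_r$, where the $N_r$ are independent Poisson variables with means $y_r$. Define

$$\Psi(y)=\mathbb E\,\phi(Z(y)),\qquad g(y)=\int_0^\infty\Psi(ty)\,t^{-1-p}\,dt.\tag{2}$$

Subadditivity of $\phi$ and Jensen's inequality give

$$\Psi(y)\le C\min(\|y\|,\|y\|^{p_0}).\tag{3}$$

Hence $g$ is finite, continuous, non-decreasing and positive away from $0$. It is also homogeneous: $g(ty)=t^pg(y)$.

**Definition 2.** *The pair $(\phi,W)$ has a convex segment if, for some such $p$, the function $g$ is strictly convex on the segment between two distinct rational points $y^+,y^-\in\mathbb R_+^d$.*

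**Lemma 2.**

*(a) For every integer $B\ge2$, the pair $(\min(\cdot,B),\{1,2\})$ has a convex segment.*

*(b) For every sublinear activation $\phi$ that is not Bernstein, there is a $W$ such that $(\phi,W)$ has a convex segment.*

*Proof.* See Appendix B. ∎

Although $g$ is defined by an integral, networks of polynomial size approximate it.

**Lemma 3.** *There is a constant $C$ with the following property. Let $Y\ge1$, $0<\eta<1$ and $n\ge(2Y/\eta)^C$. Given rational vectors $y_e\in\mathbb R_+^d$ with $\|y_e\|\le Y/n$ for $e\in V$, a randomized polynomial-time algorithm outputs $f\in\mathcal F(\phi,W)$ such that, with probability at least $1-2^{-n}$,*

$$\Big|f(S)-g\Big(\sum_{e\in S}y_e\Big)\Big|\le\eta\quad\text{for all }S\subseteq V.$$

*Proof.* See Appendix C. ∎

A convex segment lets us reward a choice of one side over a mixture of two. For $z=(z_+,z_-)\in\mathbb R_+^2$, define the *switch*

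$$s(z)=g(z_+y^++z_-y^-)+g(z_-y^++z_+y^-),\qquad s_0=g(y^+)+g(y^-).$$

Strict convexity and homogeneity give

$$s(z)\le s_0\|z\|^p,\quad\text{with equality exactly when }z_+z_-=0.\tag{4}$$

### 3.3 Convex rounding

A *rounding scheme* for Problem 1 maps each fractional allocation $x$ to a random allocation $(\mathcal A_1(x),\dots,\mathcal A_N(x))$ without looking at the valuations. Following [14], it is *convex* for $f$ if $x\mapsto\mathbb Ef(\mathcal A_i(x))$ is concave for every $i$.

The scheme has *retention* $\rho$ if, at every integral $x$, each allocated item stays with its owner with probability at least $\rho$. This is necessary for preserving a $\rho$ fraction of the welfare at integral points, as one sees by letting one agent value one item.

**Theorem 1.**

*(a) There is a scheme with retention $1-1/e$ that is convex for every DSF with Bernstein activations.*

*(b) Suppose $(\phi,W)$ has a convex segment. There is $\gamma>0$ such that the following holds for $N=2^L\ge2$ and every sufficiently large multiple $n$ of $N$. Any scheme that is convex for all single units of $\mathcal F(\phi,W)$ has retention at most $N^{-\gamma}$.*

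*Proof.* The scheme of [14] gives each item $e$ independently to agent $i$ with probability $1-e^{-x_{ie}}$. It is convex for coverage functions, so Lemma 1 gives (a). For (b), see Appendix D. ∎

## 4 Hardness of Truthful Maximization

Theorem 1(b) excludes one design method. We now exclude all polynomial-time mechanisms. Fix a pair $(\phi,W)$ with a convex segment. By changing the unit of money we may assume $\phi(w_1)=1$. Then $\mathcal F(\phi,W)$ contains every additive valuation with non-negative rational values, using one unit per item.

### 4.1 Encoding a cut

The *size* of a cut is the fraction of edges that cross it. There are rational constants $\alpha>\beta$ for which it is NP-hard to distinguish multigraphs with a cut of size at least $\alpha$ from those in which every cut has size at most $\beta$ [17].

Let $G$ be such a graph, with edge set $E$ and no loops or isolated vertices. Give each vertex $u$ a vector $z_u\in\mathbb R_+^2$. The *cut of $z$* puts $u$ on side $+$ if $z_{u,+}\ge z_{u,-}$, and on side $-$ otherwise. Conversely, a cut $\chi$ is encoded by the vector $z^\chi$ with $z^\chi_{u,\chi(u)}=1$ and all other entries zero.

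Let $\mathbf 1\in\mathbb R^d$ be the all-ones vector, and define

$$h(z,z')=g((z_++z'_+)\mathbf 1)+g((z_-+z'_-)\mathbf 1),$$

$$\Phi(z)=\frac1{|E|}\sum_{uv\in E}\big[Ms(z_u)+Ms(z_v)+h(z_u,z_v)\big],\qquad \mu(z)=\sum_u\frac{\deg(u)}{2|E|}\|z_u\|.$$

**Lemma 4.** *There are an integer $M$, rationals $a>b>0$ and a constant $h_1>0$, all independent of $G$, such that:*

*(a) $\Phi(z^\chi)\ge a$ for every cut $\chi$ of size at least $\alpha$;*

*(b) $\Phi(z)\le\big(b+h_1\mathbf 1[\text{the cut of }z\text{ has size}>\beta]\big)\,\mu(z)^p$ for every $z$.*

*Proof.* See Appendix E. ∎

Part (b) holds for every value of $\mu(z)$. This matters because we cannot control how many items the mechanism hands out.

### 4.2 The reduction

Set

$$\epsilon=\frac{a-b}{2a},\qquad \delta=\min\Big(1,\frac{a-b}{2b}\Big),\qquad \gamma_0=\tfrac12\log_2(1+\delta).$$

Then $\epsilon\le1/2$ and $(1-\epsilon)a\ge(1+\delta)b$.

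Let $N=2^L$ be large, and let $\rho\le1$ be a power of two in $[16N^{-\gamma_0},32N^{-\gamma_0}]$. Put

$$\lambda_j=\frac4\rho(1+\delta)^{-j},\qquad \omega=\frac\rho{10},\qquad \eta=\frac b{12LN}.$$

Note that $\lambda_j\le N$ for $j\ge0$. There are $n=Nk$ items, where $k$ is a multiple of $2|E|$ and a sufficiently large polynomial in $|E|N$. In Problem 2 there is one agent, and $N$ is only a parameter.

For a $k$-set $A$, define the additive valuation

$$f_A(S)=\frac{|S\cap A|+\omega|S\setminus A|}{k}.$$

The *environment* is the following random choice. In Problem 1, pick an agent $i$ uniformly, and let every other agent report $f_A$ for its own independent uniform $k$-set $A$. In Problem 2, $i$ is the only agent.

---

**Algorithm 1: Extracting a cut from a mechanism**

**Input:** a graph $G$ and a level $j\in\{1,\dots,L\}$.

1. Draw the environment.
2. Draw a uniform set $R\subseteq V$ of size $2^jk$. Partition it uniformly into classes $R_{u,+},R_{u,-}$, each of size $\deg(u)|R|/(4|E|)$.
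3. Define $z_{u,\pm}(S)=\dfrac{2|E|\,|S\cap R_{u,\pm}|}{\deg(u)\,k}$ and $f^*(S)=\Phi(z(S))$.
4. Apply Lemma 3 to each term of $f^*$ to build a network $f$ approximating it.
5. Report $(\lambda_j/b)f$ for agent $i$, and let $S$ be the set it receives.

**Return** the cut of $z(S)$.

---

The function $|E|f^*$ is a sum of $(4M+2)|E|$ terms of the form in Lemma 3, with $Y=O(|E|N)$. We approximate each within $\eta/(4M+2)$. For every partition, we then have $|f-f^*|\le\eta$ everywhere with probability at least $1/2$.

For the analysis, let $\sigma_R(S)=(|S\cap R|/k)^p$, which equals $\mu(z(S))^p$. In a given environment, define

$$U(R,\lambda)=\sup_{f'}\big[\lambda\,\mathbb E\sigma_R(S(f'))-P(f')\big].$$

This is the best utility available to an agent whose valuation is $\lambda\sigma_R$. Let $U_j$ be the mean of $U(R,\lambda_j)$ over the environment and an independent uniform set $R$ of size $2^jk$.

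The next lemma says that, unless the mechanism finds large cuts, doubling $R$ compensates for dividing the valuation by $1+\delta$.

**Lemma 5.** *Suppose the mechanism is $\epsilon$-truthful and $G$ has a cut of size at least $\alpha$. Let $\pi_j$ be the probability that Algorithm 1 at level $j$ returns a cut of size greater than $\beta$. Then*

$$U_{j-1}\le U_j+\frac Nb\,(3\eta+2h_1N\pi_j).$$

*Proof.* See Appendix F. ∎

This compensation cannot continue for all $L$ levels.

**Lemma 6.** *If the mechanism is $\epsilon$-truthful and has ratio $\rho$, then $U_0\ge1$ and $U_L\le1/2$.*

*Proof.* See Appendix G. ∎

**Theorem 2.** *Suppose $(\phi,W)$ has a convex segment and NP $\ne$ RP. There are $\epsilon,\gamma>0$ and $N_0$ such that no randomized polynomial-time $\epsilon$-truthful mechanism on $\mathcal F(\phi,W)$ achieves any of the following:*

*(a) ratio $N^{-\gamma}$ for Problem 1 with a fixed number $N\ge N_0$ of agents;*

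*(b) ratio $n^{-\gamma}$ for Problem 1 with the number of agents part of the input;*

*(c) ratio $n^{-\gamma}$ for Problem 2, even with one agent.*

*Proof.* Suppose a mechanism has ratio $\rho$ for the parameters above, and $G$ has a cut of size at least $\alpha$. Summing Lemma 5 over $j$ and applying Lemma 6 gives

$$\frac12\le\frac14+\frac{2h_1N^2}{b}\sum_{j=1}^L\pi_j.$$

Thus $\sum_j\pi_j=\Omega(N^{-2})$. Running Algorithm 1 $O(N^2)$ times at each level therefore finds a cut of size greater than $\beta$ with probability at least $1/2$. If $G$ has no such cut, none is found. For $N$ polynomial in $|E|$, this puts an NP-hard problem in RP.

For (a), use the largest power of two not exceeding the number of agents, and let the remaining agents report zero. Any $\gamma<\gamma_0$ works once $N_0$ is large.

For (b) and (c), take $|E|\le N<2|E|$. Then $n\le N^C$ for a constant $C\ge1$. If $\gamma<\gamma_0/C$, then $n^{-\gamma}\ge\rho$ for all large graphs. ∎

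**Corollary 1.** *For every integer $B\ge2$, Problems 1 and 2 on $\mathcal B_B$ can be approximated within $1-B^{-1/2}$ in polynomial time. There is $\gamma=\gamma(B)>0$ such that, unless NP = RP, no polynomial-time truthful-in-expectation mechanism for either problem has ratio $n^{-\gamma}$.*

*Proof.* Combine Proposition 1, Lemma 2(a) and Theorem 2. ∎

If the weight $2$ is disallowed, each unit is a matroid rank function, and its multilinear extension can be computed by dynamic programming. The truthful auction of [14] then has ratio $1-1/e$.

**Corollary 2.** *Let $\phi$ be a sublinear activation.*

*(a) Suppose $\phi$ is Bernstein. For every $\epsilon>0$, Problem 1 on DSFs of any depth with activation $\phi$ has an $\epsilon$-truthful mechanism with ratio $1-1/e-\epsilon$. It runs in polynomial time given an oracle for $\phi$.*

*(b) Suppose $\phi$ is not Bernstein. Then the conclusions of Theorem 2 hold for one-layer DSFs with activation $\phi$.*

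*Proof.* For weighted sums of matroid rank functions, which include coverage functions, [13] gives an auction that uses only value queries. It has ratio $1-1/e-\epsilon$ and is approximately truthful with arbitrarily small error (see also [15, §2.1]). Lemma 1 therefore gives (a). Part (b) follows from Lemma 2(b) and Theorem 2. ∎

## 5 A Worked Example and Open Questions

Take $\phi=\min(\cdot,2)$, $W=\{1,2\}$ and $p=1/2$. Then

$$\Psi(y)=2-(2+y_1)e^{-y_1-y_2},\qquad g(y)=\sqrt\pi\,\frac{3y_1+4y_2}{\sqrt{y_1+y_2}}.$$

We have $g(16,0)=g(0,9)=12\sqrt\pi$, while the value at the midpoint is $\sqrt{49/50}$ times this. Appendix D uses only these three values, and compounds the one-percent defect over $\log_2N$ levels. For $N$ a power of two and sufficiently many items, every convex rounding scheme for budget-additive valuations therefore has retention at most $N^{-1/69}$.

The exponents in Theorem 2 are small, and we do not determine their optimal values. We also do not classify activations that fail to be sublinear. Finally, we do not decide whether bidders with a single budget admit a constant truthful ratio. Theorem 1 shows that convex rounding of fractional allocations cannot provide one.

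## A Proof of Proposition 1

The upper bound is Jensen's inequality. For the lower bound, let $X$ be the input to one unit under independent sampling. If its mean is $\mu$, its variance is at most $2\mu$. There are three cases.

- If $\mu\le B/2$, then $(X-B)_+\le(X-\mu)^2/(4(B-\mu))$, so $\mathbb E(X-B)_+\le\mu/B$.
- If $B/2\le\mu\le B$, then $\mathbb E(X-B)_+\le\frac12\mathbb E|X-\mu|\le\sqrt{\mu/2}\le\mu/\sqrt B$.
- If $\mu>B$, lower the sampling probabilities until the mean is $B$. This can only decrease $\mathbb E\min(X,B)$.

In every case $\mathbb E\min(X,B)\ge(1-\epsilon)\min(\mu,B)$, where $\epsilon=B^{-1/2}$.

The mechanism maximizes the sum of the concave extensions exactly, which is a linear program. It rounds each item independently in Problem 1, and uses randomized pipage rounding [7] in Problem 2. Both methods preserve marginals and give each agent an expected value between $\mathcal L_f(x)$ and $F(x)$.

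Let $\bar P$ be the VCG payment for the fractional problem, and charge $P=(1-\epsilon)\bar P\ge0$. If the reports $f$ and $f'$ lead to $x$ and $x'$, then

$$\mathrm{ut}(f)\ge(1-\epsilon)(F(x)-\bar P(f))\ge(1-\epsilon)(F(x')-\bar P(f'))\ge(1-\epsilon)\mathbb Ef(S(f'))-P(f').$$

The second expression is non-negative by individual rationality of VCG. ∎

## B Proof of Lemma 2

For a direction $\xi\in\mathbb Q^d$, put

$$Q(z)=\sum_{r,r'}\xi_r\xi_{r'}\big[\phi(z+w_r+w_{r'})-\phi(z+w_r)-\phi(z+w_{r'})+\phi(z)\big].$$

Differentiating the Poisson probabilities shows that the second derivative of $\Psi$ at $y$ along $\xi$ is $\mathbb EQ(Z(y))$.

For $y\ne0$, let $Z_i$ be a sum of $i$ independent jumps, each equal to $w_r$ with probability $y_r/\|y\|$. Conditioning on the number of jumps gives

$$D(y):=\int_0^\infty t^{1-p}\,\mathbb EQ(Z(ty))\,dt=\|y\|^{p-2}\sum_{i\ge0}\kappa_i\,\mathbb EQ(Z_i),\qquad\kappa_i=\frac{\Gamma(i+2-p)}{i!}.\tag{5}$$

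**Convergence.** Let $\phi'$ be the right derivative, let $\bar w$ be the largest $w_r$ with $\xi_r\ne0$, and put $q=\lceil2\bar w/\min W\rceil$. Each bracket in $Q$ equals $\int_0^{w_r}[\phi'(z+w_{r'}+t)-\phi'(z+t)]\,dt$. Hence, for $i\ge1$,

$$|Q(Z_i)|\le\|\xi\|^2\,\bar w\,\big(\phi'(Z_i)-\phi'(Z_{i+q})\big).$$

The differences on the right, summed over $i\ge I$, total at most $q\phi'(Z_I)$. Also $\phi'(Z_I)\le\phi(Z_I)/Z_I=O(Z_I^{p_0-1})$ and $\kappa_i=O(i^{1-p})$. So if every jump is at least $w$, where $w\ge\min W$, then

$$\sum_{I\le i<2I}\kappa_i|Q(Z_i)|\le C\,I^{p_0-p}\,w^{p_0-1}.\tag{6}$$

Here $C$ depends only on $\phi$, $p$, $\xi$, $\bar w$ and $\min W$.

Summing over $I=1,2,4,\dots$ shows that the series in (5) converges absolutely and uniformly. This justifies (5) and shows that $D$ is continuous on $\mathbb R_+^d\setminus\{0\}$. On any segment in this domain, Fubini's theorem gives

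$$g(y+t\xi)+g(y-t\xi)-2g(y)=\int_{-t}^t(t-|\tau|)\,D(y+\tau\xi)\,d\tau.$$

It therefore suffices to find one $y\ne0$ with $D(y)>0$. A short segment in direction $\xi$ through a nearby rational interior point is then a convex segment.

**(a)** Take $p_0=0$, $p=1/2$, $y=(1,0)$ and $\xi=(-2,1)$. Then $Z_i=i$, and $Q$ is the fourth forward difference of $\phi$.

The second forward difference of $\min(\cdot,B)$ is $-1$ at $B-1$ and zero at all other integers. With $\kappa_{-1}=0$, we get

$$D(y)=2\kappa_{B-2}-\kappa_{B-3}-\kappa_{B-1}=(1-p)\,\kappa_{B-2}\Big(\frac1{B-1-p}-\frac1{B-1}\Big)>0.$$

**(b)** By Fact 1 and continuity, there are positive rationals $w_1,\dots,w_{d-1}$ and rationals $\xi_1,\dots,\xi_{d-1}$ with $Q(0)>0$. Add a large rational weight $w_d$, and set $\xi_d=0$ and $y=(0,\dots,0,1)$. This does not change $Q$, and now $Z_i=iw_d$. By (6),

$$D(y)\ge\kappa_0Q(0)-O(w_d^{p_0-1}),$$

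with an implied constant independent of $w_d$. This is positive for large $w_d$. ∎

## C Proof of Lemma 3

Write $y(S)=\sum_{e\in S}y_e$, so that $\|y(S)\|\le Y$, and let $K=\phi(\max W)$. One extra jump changes $\phi$ by at most $K$. In particular, $\Psi$ is $K$-Lipschitz.

**Discretizing the scale.** By (3), restricting the integral in (2) to $[1/\tau,\tau]$ changes it by $O(Y\tau^{p-1}+Y\tau^{p_0-p})$. On this interval, the Lipschitz constant of the integrand is polynomial in $\tau Y$. A Riemann sum therefore gives rationals $t_i\le\tau$ and $c_i\ge0$, independent of $S$, with

$$\Big|g(y(S))-\sum_ic_i\Psi(t_iy(S))\Big|\le\eta/3.$$

The number of terms, $\tau$ and $\sum_ic_i$ are all polynomial in $Y/\eta$.

**One random unit.** For a node $t=t_i$, choose the weights $m(e)$ independently. Let $m(e)=w_r$ with probability $ty_{e,r}$, and $m(e)=0$ otherwise. This is possible once $n\ge\tau Y$.

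A Bernoulli variable and a Poisson variable with the same mean $\theta$ can be coupled with expected distance $2(e^{-\theta}-1+\theta)\le\theta^2$. Apply this coupling to each item's number of jumps, using the same jump types on both sides. This gives

$$|\mathbb E\phi(m(S))-\Psi(ty(S))|\le K\sum_e(t\|y_e\|)^2\le K\tau^2Y^2/n.$$

For a large enough $C$, this is at most $\eta/(3\sum_ic_i)$.

**Averaging.** Each unit takes values in $[0,Kn]$. For each node, average polynomially many independent units. By Hoeffding's inequality and a union bound over the nodes and all $2^n$ sets, with probability at least $1-2^{-n}$ every average is within $\eta/(3\sum_ic_i)$ of its mean. Combine these averages with the coefficients $c_i$. ∎

## D Proof of Theorem 1(b)

Write $n=Nk$ and $\sigma_R(S)=(|S\cap R|/k)^p$. All $o(1)$ terms refer to $k\to\infty$ with $N$ fixed.

Place the agents at the leaves of a complete binary tree of height $L$. Split $V$ uniformly into $N$ blocks of size $k$, one for each leaf. Let $R_i^j$ be the union of the blocks below the ancestor of $i$ at height $j$. Let $x^j$ give agent $i$ a fraction $2^{-j}$ of each item in $R_i^j$, and put

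$$e_j=\frac1N\sum_i\mathbb E\,\sigma_{R_i^j}(\mathcal A_i(x^j)).$$

If the retention is $\rho$, then $e_0\ge\rho$, because $x^0$ is integral and $t^p\ge t$ on $[0,1]$. Feasibility and Jensen's inequality give $e_L\le1$.

Fix $j\ge1$. For agent $i$, put $R^+=R_i^{j-1}$ and $R^-=R_i^j\setminus R^+$. Exchange the blocks of the two subtrees below every node of height $j$. This turns $x^{j-1}$ into a point $\tilde x$ with the same distribution, in which agent $i$ shares $R^-$. Moreover $x^j=(x^{j-1}+\tilde x)/2$.

Consider

$$f_i^*(S)=s\big(|S\cap R^+|/k,\ |S\cap R^-|/k\big).$$

By Lemma 3, this function is within $o(1)$ of a non-negative combination of units, and the scheme is convex for every such combination. Monotonicity gives $f_i^*\ge s_0\sigma_{R^+}$ and $f_i^*\ge s_0\sigma_{R^-}$. Concavity at the midpoint therefore gives

$$\frac1N\sum_i\mathbb Ef_i^*(\mathcal A_i(x^j))\ge s_0e_{j-1}-o(1).$$

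Given $x^j$, the pair $(R^+,R^-)$ is a uniform bisection of $R_i^j$, independent of $\mathcal A_i(x^j)$. The two arguments of $s$ thus differ by $O(\sqrt{N/k})$ in expectation. Since $s$ is homogeneous and uniformly continuous on $[0,N]^2$, the left side equals $s(\frac12,\frac12)e_j+o(1)$.

Iterating over $j$, we obtain

$$\rho\le\left(\frac{2g\big((y^++y^-)/2\big)}{g(y^+)+g(y^-)}\right)^L+o(1).$$

The base is a constant less than one, which proves the claim. ∎

## E Proof of Lemma 4

Call $(1,0)$ and $(0,1)$ the *pure* vectors. On a pair of pure vectors, $h$ equals $h_0=2^pg(\mathbf 1)$ if they agree and $h_0+h_1$ if they differ, where $h_1=(2-2^p)g(\mathbf 1)>0$.

Define the deficit

$$\Delta(z)=s_0(1-p+p\|z\|)-s(z).$$

We have $t^p\le1-p+pt$, with equality only at $t=1$. Together with (4), this shows that $\Delta\ge0$ and that $\Delta$ vanishes only at the pure vectors.

Let $\theta=(\alpha-\beta)/2$. We claim that, for a large integer $M$ and all $z,z'\in\mathbb R_+^2$,

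$$h(z,z')\le h_0+h_1\big(\mathbf 1[z,z'\text{ are on different sides}]+\theta\big)+M\big(\Delta(z)+\Delta(z')\big).\tag{7}$$

On a small open neighborhood of the four pure pairs, (7) holds for every $M\ge0$, because $h$ is continuous and the sides are locally constant.

Outside this neighborhood, consider

$$\frac{\Delta(z)+\Delta(z')}{1+\|z\|+\|z'\|}.$$

This function is continuous and positive, and it tends to $ps_0$ at infinity. It is therefore bounded below by a positive constant. Since $h(z,z')\le2g(\mathbf 1)(1+\|z\|+\|z'\|)$, a large $M$ gives (7) there too.

Suppose $\mu(z)=1$. The edge average of $s(z_u)+\Delta(z_u)+s(z_v)+\Delta(z_v)$ is then exactly $2s_0$. Averaging (7) over the edges gives

$$\Phi(z)\le2Ms_0+h_0+h_1(\text{size of the cut of }z+\theta).$$

On the other hand, $\Phi(z^\chi)=2Ms_0+h_0+h_1(\text{size of }\chi)$. Choose rationals $a,b$ with

$$2Ms_0+h_0+h_1(\beta+\theta)\le b<a\le2Ms_0+h_0+h_1\alpha.$$

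This proves (a), and it proves (b) when $\mu(z)=1$. Positive scaling does not change the cut of $z$, so homogeneity gives (b) in general. ∎

## F Proof of Lemma 5

Fix a cut $\chi$ of size at least $\alpha$, and let $R'=\bigcup_uR_{u,\chi(u)}$. This is a uniform set of size $2^{j-1}k$, independent of the environment. Given $R'$, its partition into classes is uniform.

**Any fixed set has high value on average.** Condition on $R'$, fix a set $S$, and put $t=|S\cap R'|/k\le N$. Each $z_{u,\chi(u)}(S)$ is a scaled hypergeometric variable with mean $t$ and variance at most $2|E|N/k$.

Let $\zeta=\max_u|z_{u,\chi(u)}(S)-t|$. There are at most $2|E|$ vertices, so $\mathbb E\zeta^2\le4|E|^2N/k$. Monotonicity, homogeneity and Lemma 4(a) give

$$f^*(S)\ge a(t-\zeta)_+^p\ge a(t^p-\zeta^p).$$

Since $\mathbb E\zeta^p\le(\mathbb E\zeta^2)^{p/2}$, a sufficiently large polynomial $k$ ensures

$$\mathbb E[f^*(S)\mid R']\ge a\,\sigma_{R'}(S)-\eta.\tag{8}$$

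For the rest of the proof, draw the environment and the partition as in Algorithm 1, and then draw $f$ conditioned on $|f-f^*|\le\eta$. This leaves the distribution of the environment and the partition unchanged. The probability of returning a cut of size greater than $\beta$ becomes at most $2\pi_j$. Let $\hat f=(\lambda_j/b)f$ be the report.

**Lower bound on utility.** For each environment and each $R'$, choose a report $f'$ that attains $U(R',\lambda_{j-1})$ up to an arbitrarily small error $\tau$. This report appears only in the analysis. Given the environment and $R'$, the set $S(f')$ is independent of the partition.

Apply (1) with true valuation $\hat f$ and deviation $f'$. Using (8) and $(1-\epsilon)a\lambda_j/b\ge\lambda_{j-1}$, we get

$$\mathbb E\,\mathrm{ut}(\hat f)\ge\mathbb E\big[\lambda_{j-1}\sigma_{R'}(S(f'))-P(f')\big]-\frac{2\eta N}b\ge U_{j-1}-\tau-\frac{2\eta N}b.$$

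**Upper bound on utility.** By Lemma 4(b) and $\sigma_R\le N$, every set $S$ satisfies

$$\hat f(S)\le\lambda_j\sigma_R(S)+\frac Nb\Big(\eta+h_1N\,\mathbf 1[\text{the cut of }z(S)\text{ has size}>\beta]\Big).$$

The report $\hat f$ is one of those in the supremum defining $U(R,\lambda_j)$. Hence

$$\mathbb E\,\mathrm{ut}(\hat f)\le U_j+\frac Nb(\eta+2h_1N\pi_j).$$

Combine the two bounds and let $\tau\to0$. ∎

## G Proof of Lemma 6

Draw the environment, let agent $i$ report $f_A$ for an independent uniform $k$-set $A$, and write $S=S(f_A)$. We first show that

$$\mathbb E|S|\le k,\qquad\mathbb Ef_A(S)\ge0.6\rho.\tag{9}$$

In Problem 2, this holds because $|S|\le k$ and the optimum is $1$.

In Problem 1, the $N$ sets that define the reports are independent and uniform. Their union has expected size at least $(1-1/e)n$, so the expected optimum is at least $0.6N$. The index $i$ is uniform and independent of the full profile of reports, and at most $n=Nk$ items are allocated. This gives (9).

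Since $f_A(S)\le|S|/k$, the first two conditions of (1) imply

$$\mathbb EP(f_A)\le1,\qquad\mathbb E\,\mathrm{ut}(f_A)\le1.$$

**Level $0$.** By (9),

$$\mathbb E\sigma_A(S)\ge\mathbb E|S\cap A|/k\ge0.6\rho-\omega=\rho/2.$$

Using the report $f_A$ in the definition of $U(A,\lambda_0)$ gives $U_0\ge\lambda_0\rho/2-1=1$.

**Level $L$.** Here $R=V$. Fix the environment, and let $\bar u$ be the mean of $\mathrm{ut}(f_A)$ over $A$. Take any report $f'$ and put $t=\mathbb E|S(f')|/k$.

We have $f_A(T)\ge\omega|T|/k$ for every set $T$, and $\epsilon\le1/2$. So (1) gives

$$\bar u\ge\omega t/2-P(f').$$

Our choice of $\rho$ gives $\rho^2\ge256(1+\delta)^{-L}$, and hence $\lambda_L\le\rho/64\le\omega/6$. Using $x^p\le1+x$ and $P(f')\ge0$, we obtain

$$\lambda_L\mathbb E\sigma_V(S(f'))-P(f')\le\lambda_L+\frac{2\lambda_L}{\omega}\big(\bar u+P(f')\big)-P(f')\le\frac16+\frac{\bar u}3.$$

Take the supremum over $f'$ and average over the environment. Since $\mathbb E\bar u\le1$, this gives $U_L\le1/2$. ∎
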